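# HORSESHOES FOR TOTALLY POSITIVE KERNELS AND LOG-CONCAVE POPULATIONS

Claude

*Autonomous unpublished manuscript*

Multidimensional scaling (MDS) tends to display ordered data as a horseshoe. Diaconis, Goel and Holmes explained this for equally spaced points and the exponential kernel by computing approximate eigenfunctions of the doubly centered matrix. We prove a horseshoe theorem that needs neither assumption. For every symmetric Pólya frequency kernel, including the Gaussian, at every bandwidth, and for every symmetric log-concave population, the two leading eigenfunctions wind monotonically about the origin. The polar angle therefore recovers the latent order, and it does so exactly for finite samples close to such a population. For equally spaced points we obtain the ordering of the whole spectrum and the local convexity of the horseshoe at every sample size. Examples show that conditions on both the kernel and the population are needed.

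*Key words and phrases.* Horseshoes, multidimensional scaling, kernel methods, total positivity, log-concavity, seriation.

**1. Introduction.** When objects have a hidden left-to-right order and their dissimilarities saturate at large distances, classical MDS usually places them along a bent arc. Diaconis, Goel and Holmes (2008), henceforth DGH, found such arcs in congressional voting data and accounted for them with a model that can be solved by trigonometric functions. Their calculation depends on a particular kernel and on equal spacing. We show that the horseshoe persists in a large class of models for which no such formulas are available.

The closest subsequent work is de Leeuw (2007). He analyzed the matrix of DGH as the Toeplitz matrix of Kac, Murdock and Szegő (1953), and related horseshoes to total positivity before centering and to centrosymmetry after centering. Total positivity had earlier explained horseshoes in correspondence analysis [Schriever (1983)]. There the constant vector is an eigenvector, so centering merely discards it. In MDS centering changes the eigenvectors, and this is the difficulty addressed here.

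Order recovery is better understood for graph Laplacians [Atkins, Boman and Hendrickson (1998), Wu, Wang and Lv (2026)]. Sorting by the angle formed by two leading eigenvectors was used by Friendly (2002). Recanati, Kerdreux and d'Aspremont (2018) proved it correct for circularly ordered circulant matrices, where the constant vector is again an eigenvector. We know of no earlier guarantee for doubly centered kernels on a line beyond explicitly solvable examples.

Section 1.1 recalls the theorem of DGH, and Section 1.2 defines a horseshoe. Section 2 describes our kernels and populations. The main results are in Section 3, and Section 4 applies them to roll call votes. Longer proofs are collected in the Appendix.

1.1. *The exponential example.* DGH take $x_i=i/n$ and $P(i,j)=1-e^{-|x_i-x_j|}$. Their Theorems 3.1 and 3.2 give approximate eigenfunctions of the centered, scaled matrix:

$$
(1.1)\qquad
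\begin{array}{ll}
\sin(a(x-\tfrac12)), & a\cot(a/2)=-1,\\[2pt]
\cos(a(x-\tfrac12))-\tfrac2a\sin(a/2),\quad & \tan(a/2)=a/(2+3a^2).
\end{array}
$$

For each positive root $a$, some eigenvalue lies within $O(n^{-1/2})$ of $1/(1+a^2)$. We list the roots of both equations together as $a_1\approx3.67<a_2\approx6.39<\cdots$.

DGH close by suggesting that total positivity explains horseshoes in general, by making the first eigenvector monotone and the second unimodal. The argument cannot take this form. The centered matrix has negative entries. Moreover, since $a_1>\pi$ and $a_2>2\pi$, the first function in (1.1) is not monotone and the second is not unimodal: the tips of the horseshoe curl inward. The quantity that is monotone turns out to be the polar angle.

1.2. *Scaling and horseshoes.* Let $k$ be a positive definite function with $k(0)=1$. Given real $x_1,\dots,x_n$, put $K=[k(x_i-x_j)]$ and $P(i,j)=1-k(x_i-x_j)$. With $H=I-\frac1n\mathbf 1\mathbf 1^T$, MDS diagonalizes $-\frac12HPH=\frac12S$, where

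$$S=HKH.$$

This is also the matrix of kernel PCA. Let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be its eigenvalues on $\mathbf 1^\perp$, with orthonormal eigenvectors $f_j$. Up to a common scale, the planar output is $y_i=(\sqrt{\lambda_1}f_1(i),\sqrt{\lambda_2}f_2(i))$.

We say that points $y_i$ *form a horseshoe* if none is zero and their polar angles can be chosen in an interval of length less than $2\pi$ so as to be a strictly monotone function of $x_i$. This property is preserved by nonsingular linear maps of the plane. The full output is centered at the origin, so if it spans the plane, consecutive angles differ by less than $\pi$. A horseshoe is then a simple arc that goes more than halfway around its centroid without doubling back.

**2. A model for ordered data.** A *Pólya frequency kernel* is an even, continuous, integrable function $k$ with $k(0)=1$ such that $\det[k(s_i-t_j)]\ge0$ for all $p$ and all $s_1<\dots<s_p$, $t_1<\dots<t_p$. By Schoenberg (1951), these are the functions whose Fourier transforms have the form

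$$
(2.1)\qquad \hat k(\xi)=Ce^{-\gamma\xi^2}\prod_\nu\frac1{1+\xi^2/\beta_\nu^2},\qquad \gamma\ge0,\quad \beta_\nu>0,\quad 0<\gamma+\sum_\nu\beta_\nu^{-2}<\infty .
$$

The class is closed under changes of bandwidth. It contains $e^{-|x|}$, $e^{-x^2}$, $1/\cosh x$ and the Matérn kernels of half-integer smoothness.

Put $\beta=\min_\nu\beta_\nu$, with $\beta=\infty$ in the Gaussian case. Then $\int k(x)e^{tx}dx<\infty$ for $|t|<\beta$. By (2.1), $k$ is a Gaussian or a two-sided exponential convolved with a finite positive measure. Hence $k>0$, $k$ is Lipschitz, and $k'$ is integrable and of bounded variation. Since $\hat k>0$, the kernel is strictly positive definite and $k(x)<1$ for $x\neq0$. The $2\times2$ determinants make $k$ log-concave, so $k'<0$ almost everywhere on $(0,\infty)$.

A *population* is a log-concave probability density $\rho$, symmetric about a point that we take to be $0$. Uniform, normal, logistic and triangular densities are examples. We use the version of $\rho$ for which $\{\rho>0\}$ is open. Write $\langle f,g\rangle=\int fg\rho$ and $\bar f=\langle f,1\rangle$. The population analogues of $K/n$ and $S/n$ are

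$$\mathcal Kf=k*(\rho f),\qquad Tf=\mathcal K(f-\bar f)-\overline{\mathcal K(f-\bar f)}.$$

Both are compact and self-adjoint on $L^2(\rho)$. If $Tf=\lambda f$ with $\lambda>0$, the formula $f=Tf/\lambda$ defines $f$ as a bounded $C^1$ function on the whole line.

**3. Analysis of the centered kernel.**

3.1. *Eigenfunctions and the polar angle.* Our main result is the following.

THEOREM 3.1. *Let $k$ be a Pólya frequency kernel and $\rho$ an even log-concave density.*

1. *$T$ has an odd eigenfunction $f_{\rm o}$ and an even eigenfunction $f_{\rm e}$ whose eigenvalues $\lambda_{\rm o},\lambda_{\rm e}$ are strictly larger than all the remaining eigenvalues, counted with multiplicity.*
2. *Their signs can be chosen so that $f_{\rm e}(0)>0$, $f_{\rm o}>0$ on $(0,\infty)$, and*
$$W(x)=f_{\rm e}(x)f_{\rm o}'(x)-f_{\rm o}(x)f_{\rm e}'(x)>0\qquad\text{for all }x\in\mathbb R.$$

*In particular, the angle $\arg(f_{\rm e}+\mathrm if_{\rm o})$ takes values in $(-\pi,\pi)$ and has a positive derivative everywhere.*

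The strict inequality yields an exact statement about finite samples. Let $F_n$ be the empirical distribution function of $x_1,\dots,x_n$, let $F$ be the distribution function of $\rho$, and set

$$\Delta=\sup|F_n-F|+\int|F_n-F|.$$

THEOREM 3.2. *Let $k$ and $\rho$ be as in Theorem 3.1, and let $I$ be a compact interval. There is $\varepsilon=\varepsilon(k,\rho,I)>0$ such that the following hold for every finite configuration with $\Delta\le\varepsilon$.*

1. *$\lambda_2>\lambda_3$, and the points $y_i$ with $x_i\in I$ form a horseshoe.*
2. *If $I$ is the support of $\rho$ and contains every $x_i$, then cutting the circle of angles at its largest gap gives the order of the $x_i$, up to reversal.*

The configuration need not be symmetric, and its points may be arbitrarily close together. For independent draws from $\rho$ we have $\Delta\to0$ almost surely, so the theorem applies for all large $n$.

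3.2. *Equal spacing.* On a grid no approximation is needed, and we can describe the higher eigenvectors too.

THEOREM 3.3. *Let $k$ be a Pólya frequency kernel and $x_i=ih$, where $h>0$ and $n\ge3$. Let $\kappa_0>\dots>\kappa_{n-1}$ be the eigenvalues of $K$.*

1. *The $\lambda_j$ are distinct, and $f_j(n+1-i)=(-1)^jf_j(i)$. For odd $j$, $\lambda_j=\kappa_j$. For even $j$, $\kappa_j\le\lambda_j<\kappa_{j-1}$.*
2. *Let $2\le 2r\le n-1$. A nonzero combination of $f_1,\dots,f_{2r}$ has at most $2r$ sign changes, whatever signs are given to its zeros. With $z_i=(f_{2r-1}(i),f_{2r}(i))$, the polygonal path $0,z_1,\dots,z_n,0$ turns strictly, and in the same direction, at every $z_i$. Its total turning lies between $2r\pi$ and $(2r+1)\pi$.*
3. *The points $y_1,\dots,y_n$ form a horseshoe.*

For comparison with (1.1), we record the exact solution for the exponential kernel. Its odd half is classical [Kac, Murdock and Szegő (1953); see also de Leeuw (2007)].

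PROPOSITION 3.1. *In Theorem 3.3 take $k(x)=e^{-|x|}$. Put $\eta=\tanh(h/2)$, $t_i=i-(n+1)/2$ and $q=\tan(\omega/2)$. For $1\le j\le n-1$, the equation*

$$
\cot\frac{n\omega}2=\begin{cases}-\eta/q,& j\text{ odd},\\ q/\eta+q/(n\eta^2)+1/(nq),& j\text{ even},\end{cases}
$$

*has exactly one root $\omega_j$ in $(j\pi/n,(j+1)\pi/n)$. The vector $f_j$ is proportional to $\sin(\omega_jt_i)$ for odd $j$, and to $\cos(\omega_jt_i)$ minus its mean for even $j$. Also,*

$$\lambda_j=\frac{\eta}{\eta^2\cos^2(\omega_j/2)+\sin^2(\omega_j/2)}.$$

*If $h=1/n$ and $j$ is fixed, then $n\omega_j=a_j+O(n^{-2})$ and $\lambda_j/2n=1/(1+a_j^2)+O(n^{-2})$.*

Here the centering is exact. DGH state their theorems for a version of $S/2n$ in which the row means are replaced by integrals.

3.2.1. *Twin horseshoes.* DGH model two parties by two copies of the grid, with dissimilarity $1$ between the copies. Their description of the leading eigenvectors holds for all our kernels. Let $\phi_j$ be the eigenvector of $K$ for $\kappa_j$.

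COROLLARY 3.1. *The three largest eigenvalues of the doubly centered matrix $\operatorname{diag}(K,K)$ are $\kappa_0,\kappa_1,\kappa_1$, with eigenvectors $(\phi_0,-\phi_0)$, $(\phi_1,0)$ and $(0,\phi_1)$. All other eigenvalues are strictly smaller.*

PROOF. The vectors $(\phi_j,-\phi_j)$ and $(f_j,f_j)$ form an eigenbasis of $\mathbf 1^\perp$, with eigenvalues $\kappa_j$ and $\lambda_j$. By Theorem 3.3, $f_1$ is proportional to $\phi_1$ and $\lambda_2<\lambda_1=\kappa_1$. $\square$

3.3. *When the horseshoe fails.* Write $u\wedge v$ for the determinant of two plane vectors.

EXAMPLE 3.1. A positive definite Toeplitz kernel can fail even if it is a completely monotone function of distance. Let $\rho$ be uniform on $[-\frac12,\frac12]$, and let $f_{\rm o},f_{\rm e},W$ refer to $e^{-|x|}$. By (1.1), $\lambda_{\rm o}>\lambda_{\rm e}$ and $f_{\rm o}(\frac12)>0>f_{\rm e}(\frac12)$.

Now use the kernel $e^{-|x|}+Ae^{-B|x|}$, whose normalization is immaterial. As $B\to\infty$, the added operator has norm $O(A/B)$ on $C[-\frac12,\frac12]$. The two leading eigenvalues therefore converge, and their eigenfunctions converge uniformly. Differentiate the eigenvalue equation. The added kernel contributes a term to $\lambda f'(x)$ that tends to $0$ at $x=0$ and to $-Af(\frac12)$ at $x=\frac12$. So the new Wronskian tends to $W(0)>0$ at the center, while at the right end it tends to

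$$W(\tfrac12)+Af_{\rm o}(\tfrac12)f_{\rm e}(\tfrac12)\big(\lambda_{\rm e}^{-1}-\lambda_{\rm o}^{-1}\big).$$

This is negative for large $A$. Taking $B$ large then gives a kernel for which the angle reverses direction. The perturbation argument used for Theorem 3.2 transfers the reversal to all sufficiently fine grids.

EXAMPLE 3.2. Keep $k(x)=e^{-|x|}$, and place positive fractions $p_{-1},p_0,p_1$ of the points at $-1,0,1$. The operator $T$ then has rank two. Up to a nonsingular linear map, the MDS curve is $Y=U-\bar U$, where

$$U(x)=\big(k(x-1)-k(x+1),\ 2k(x)-k(x-1)-k(x+1)\big).$$

We have $U(2)=e^{-1}U(1)$ and $U(-1)+(1-e^{-1})U(0)+U(1)=0$. With $d=U(0)\wedge U(1)\ne0$, these identities give

$$Y(0)\wedge Y(1)=(3-e^{-1})p_{-1}d,\qquad Y(1)\wedge Y(2)=(1-e^{-1})\big(p_0-(1-e^{-1})p_{-1}\big)d.$$

The signs differ when the masses are proportional to $(2,1,2)$ or to $(4,2,1)$. By continuity they still differ after we add small equal masses at $\pm2$ in the first case, or a small mass at $2$ in the second. Neither configuration gives a horseshoe. The first has symmetric multiplicities that are not log-concave, and the second has log-concave multiplicities that are not symmetric.

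**4. Connecting the results to roll call votes.** In the cut-point model of DGH, legislators have positions $l_i\in[0,1]$. Each of $m$ bills has an independent uniform cut-point $C_b$, and legislators with $l_i\le C_b$ vote against those with $l_i>C_b$. The observed distance $\hat d(i,j)$ is the fraction of bills on which $i$ and $j$ disagree. DGH analyze the limit of $\hat d$ with $l_i=i/n$. We can treat the observed distances themselves.

COROLLARY 4.1. *Let $k$ be a Pólya frequency kernel, and let $\rho$ be log-concave, symmetric about $\frac12$, with support $[0,1]$. There is $\delta=\delta(k,\rho)>0$ with the following property. Suppose the empirical distribution function of the $l_i$ is uniformly within $\delta$ of $F$. Then, with probability at least $1-2e^{-2m\delta^2}$, MDS applied to $1-k(\hat d)$ gives a horseshoe. Its angles rank the legislators correctly, up to reversal and up to ties between identical voting records.*

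PROOF. Put $x_i=m^{-1}\#\{b:C_b<l_i\}$. This is a nondecreasing function of $l_i$, and $\hat d(i,j)=|x_i-x_j|$. By the Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)], $\max_i|x_i-l_i|\le\delta$ with the stated probability. On that event $\Delta\le2\delta(1+\max\rho)$, so Theorem 3.2 applies when $\delta$ is small. $\square$

The number of bills required does not depend on the number of legislators.

**Summary.** Total positivity does produce horseshoes after double centering, provided a horseshoe is described by its polar angle. This holds for all symmetric Pólya frequency kernels and all symmetric log-concave populations, and at every sample size on a grid. We have not computed the constant in Theorem 3.2, and skewed populations are covered only within the neighborhood that it provides.

## APPENDIX: LEMMAS AND PROOFS FOR SECTION 3

We first state four classical results. Two lemmas then lead to Theorem 3.1, from which Theorem 3.2 follows by perturbation. The grid requires a separate argument, given last.

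For a vector $v$, let $N^-(v)$ be the number of sign changes after zeros are deleted. Let $N^+(v)$ be the largest number obtainable by giving signs to the zeros. A matrix or kernel is *totally nonnegative* if all its minors are nonnegative.

(F1) *Variation diminishing* [Karlin (1968), Chapter 5, Theorem 3.1]. Let $k$ have the form (2.1), and let $k*|g|$ be finite. If $g$ does not take the strict signs $+,-,+$ at three increasing points, then neither does $k*g$.

(F2) *Oscillation* [Gantmacher and Krein (2002), Chapters II and IV]. A positive definite, totally nonnegative matrix with positive entries has a power whose minors are all positive. Its eigenvalues are simple, and its eigenvectors $\phi_0,\phi_1,\dots$, in decreasing order of eigenvalue, satisfy $N^-(\phi_j)=N^+(\phi_j)=j$.

Similarly, consider a continuous, symmetric, totally nonnegative kernel on a compact interval, whose values and principal minors are positive at interior points. With respect to a finite measure with positive density, its eigenvalues are positive and simple, and $\phi_j$ has exactly $j$ interior zeros, all of them sign changes.

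(F3) *Maximal minors* [Ando (1987), Section 5]. Suppose a matrix with $p$ columns has all its $p\times p$ minors nonzero and of one sign. A nonzero vector in its column space has $N^+\le p-1$. A nonzero vector orthogonal to its column space has $N^-\ge p$.

(F4) *Totally nonnegative sequences* [Edrei (1953)]. If $(b_m)_{m\in\mathbb Z}$ is positive and summable and $[b_{i-j}]$ is totally nonnegative, then on $|z|=1$,

$$\sum_m b_mz^m=Cz^Ne^{\gamma z+\gamma'/z}\prod_\nu\frac{(1+\alpha_\nu z)(1+\alpha'_\nu/z)}{(1-\delta_\nu z)(1-\delta'_\nu/z)}.$$

Here $C>0$, $N$ is an integer, and the other parameters are nonnegative and summable, with $\delta_\nu,\delta_\nu'<1$.

The proof of Theorem 3.1 finds a shape that is preserved under iteration of $T$. This is in the spirit of the proof by Brascamp and Lieb (1976) that ground states are log-concave. Testing log-concavity by counting crossings with exponentials is also classical [Karlin (1968)]. Here the functions change sign, and only exponentials of rate less than $\beta$ can be convolved with $k$.

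Let $\mathcal C$ be the class of functions $g$ such that, for all $A>0$ and $|t|<\beta$, the function $g(x)-Ae^{tx}$ does not take the strict signs $+,-,+$. Equivalently, $e^{-tx}\max(g(x),0)$ is quasi-concave for each $|t|<\beta$. The class is closed under positive scaling and pointwise limits, and $\{g>0\}$ is an interval for $g\in\mathcal C$. Convolution with $k$ multiplies $e^{tx}$ by a positive constant. So by (F1), $k*g\in\mathcal C$ for every bounded measurable $g\in\mathcal C$.

LEMMA A.1. *Let $g$ be bounded and integrable with $\int g=0$. Suppose that $g$ and its even part belong to $\mathcal C$, and that the even part is not almost everywhere zero. Put $u=k*g$.*

1. *If $u(x_0)>0$ and $u'(x_0)=0$, then $u$ attains its maximum at $x_0$.*
2. *For every $c\ge0$, the function $\rho\,(u-c)$ belongs to $\mathcal C$.*

PROOF. The function $u$ is $C^1$ and lies in $\mathcal C$. On the interval $\{u>0\}$ put $s=u'/u$. There are no $x_1<x_2$ and $|t|<\beta$ with $s(x_1)<t<s(x_2)$, because $e^{-tx}u$ cannot decrease and later increase. Thus

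$$(\text{A-1})\qquad \max(-\beta,\min(s,\beta))\ \text{ is nonincreasing}.$$

If $s(x_0)=0$, then $s\ge0$ before $x_0$ and $s\le0$ after it. This proves the first statement.

We claim that there is an interval $J$ containing $0$ such that, within $\{u>0\}$,

$$(\text{A-2})\qquad s\ge\beta\text{ to the left of }J,\qquad s\text{ is nonincreasing on }J,\qquad s\le-\beta\text{ to the right of }J.$$

If $\beta=\infty$, take $J=\mathbb R$. Otherwise use (2.1) to write $k=L*\tilde k$, where $L(x)=\frac\beta2e^{-\beta|x|}$. The factor $\tilde k$ is either a positive point mass at $0$ or a function of the form (2.1) whose rates are all at least $\beta$.

Put $\tilde g=\tilde k*g$. By (F1), both $\tilde g$ and its even part lie in $\mathcal C$. The even part has integral zero. It is not almost everywhere zero, because $\tilde k$ has a positive Fourier transform. Its positivity set is therefore a nonempty symmetric interval, and so $\tilde g(0)>0$. Take $J=\{\tilde g>0\}$.

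Since $u=L*\tilde g$,

$$u'(x)-\beta u(x)=-\beta^2\int_{-\infty}^xe^{\beta(y-x)}\tilde g(y)\,dy,\qquad u'(x)+\beta u(x)=\beta^2\int_x^\infty e^{\beta(x-y)}\tilde g(y)\,dy.$$

As $\tilde g\le0$ outside $J$, these give the two outer assertions of (A-2). Next, $u'$ is Lipschitz and $u''=\beta^2(u-\tilde g)$ almost everywhere. Hence $s$ is locally Lipschitz, with

$$s'=\beta^2-s^2-\beta^2\tilde g/u\qquad\text{a.e.}$$

On $J$ this is nonpositive wherever $|s|\ge\beta$. On the open set where $|s|<\beta$, we have $s'\le0$ by (A-1). This proves (A-2).

Finally, $G=\rho\,(u-c)$ is positive exactly on the open interval $\{\rho>0\}\cap\{u>c\}$. There $\log G$ is locally Lipschitz, and almost everywhere

$$(\log G)'=\frac{\rho'}\rho+s\,\frac u{u-c}.$$

The map $w\mapsto\log(e^w-c)$ is concave and increasing, so $\log G$ is concave on the part of this interval in $J$. To the left of $J$ we have $x<0$, hence $\rho'\ge0$ and $(\log G)'\ge\beta$. Similarly $(\log G)'\le-\beta$ to the right of $J$. For $|t|<\beta$, then, $(\log G)'-t$ is first nonnegative and afterward nonpositive. Thus $G\in\mathcal C$. $\square$

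We use two elementary observations. First, suppose $f\ge0$ is bounded, even and nonincreasing in $|x|$, with $\bar f>0$. Then $\rho f$ is a mixture of indicators of intervals $(-a,a)$. Since $k(x+a)-k(x-a)<0$ for $x,a>0$, the function $\mathcal Kf$ is strictly decreasing in $|x|$.

Second, let $w$ be bounded, even and strictly decreasing in $|x|$. If $f\ne0$ in $L^2(\rho)$, with $\rho f\ge0$ for $|x|<a$ and $\rho f\le0$ for $|x|>a$, then

$$(\text{A-3})\qquad \langle f,w\rangle-w(a)\bar f=\int(w-w(a))f\rho>0.$$

LEMMA A.2. *The eigenvalues $\kappa_0>\kappa_1>\cdots$ of $\mathcal K$ are simple. Exactly two eigenvalues of $T$, counted with multiplicity, exceed $\kappa_2$. One has an even eigenfunction. The other has an odd eigenfunction whose only sign change in $\{\rho>0\}$ is at $0$.*

PROOF. Apply (F2) in the variable $\arctan x$, with kernel $k(x-y)(1+x^2)^{-1/2}(1+y^2)^{-1/2}$ and measure $(1+x^2)\rho(x)\,dx$. This covers unbounded supports, and it changes neither the eigenvalues nor the signs of the eigenfunctions. So the $\kappa_j$ are simple and $\phi_j$ has $j$ sign changes. By reflection symmetry, $\phi_j$ has parity $(-1)^j$.

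On odd functions $T=\mathcal K$, with eigenvalues $\kappa_1,\kappa_3,\dots$. On even functions of mean zero, $T$ is the compression of $\mathcal K$ to a subspace of codimension one. By interlacing, its second eigenvalue there is at most $\kappa_2$. We must show that the first exceeds $\kappa_2$.

The positive eigenfunction $\phi_0$ is a uniform limit of multiples of $\mathcal K^m1$, so it is nonincreasing in $|x|$. Being a multiple of $\mathcal K\phi_0$, it is strictly decreasing in $|x|$. Now (A-3) with $f=\pm\phi_2$ and $w=\phi_0$ shows that $\bar\phi_2\ne0$. The function $\bar\phi_2\phi_0-\bar\phi_0\phi_2$ therefore has mean zero and Rayleigh quotient greater than $\kappa_2$. $\square$

PROOF OF THEOREM 3.1. Lemma A.2 gives the first statement. Normalize $f_{\rm o}$ and $f_{\rm e}$ in $L^2(\rho)$, with $\rho f_{\rm o}\ge0$ on $(0,\infty)$. The identity

$$\lambda_{\rm o}f_{\rm o}(x)=\int_0^\infty[k(x-y)-k(x+y)]f_{\rm o}(y)\rho(y)\,dy$$

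shows that $f_{\rm o}>0$ on $(0,\infty)$ and $f_{\rm o}'(0)>0$.

For $f$ of mean zero, $Tf=\mathcal Kf-c(f)$, where $c(f)=\langle f,\mathcal K1\rangle$. This constant vanishes for odd $f$. By (A-3) with $w=\mathcal K1$,

$$(\text{A-4})\qquad c(f)>0\quad\text{if $f$ is even and nonzero, }\bar f=0\text{ and }\rho f\in\mathcal C.$$

Let $\psi_0(x)=x$, and let $\chi_0$ be $-\max(|x|-a,0)$ centered to have mean zero. We can choose $a\ge0$ so that $\langle\chi_0,f_{\rm e}\rangle\ne0$, since otherwise two differentiations in $a$ would give $\rho f_{\rm e}=0$. Fix the sign of $f_{\rm e}$ to make this inner product positive. Put $\psi_m=T^m\psi_0$ and $\chi_m=T^m\chi_0$. These are odd and even, respectively, and $\chi_m\neq0$.

We claim that $\rho(\chi_m+\tau\psi_m)\in\mathcal C$ for all $m$ and all real $\tau$. For $m=0$, the function $\chi_0+\tau\psi_0$ is concave, so the product has a log-concave positive part. The products are bounded and integrable because $\rho$ is bounded and has exponentially small tails. If the claim holds for $m$, then $c(\chi_m+\tau\psi_m)=c(\chi_m)>0$ by (A-4), and Lemma A.1 gives the claim for $m+1$.

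The functions $\lambda_{\rm e}^{-m}\chi_m$ and $\lambda_{\rm o}^{-m}\psi_m$ converge in $L^2(\rho)$ to positive multiples of $f_{\rm e}$ and $f_{\rm o}$. They also converge uniformly, since $T$ maps $L^2(\rho)$ continuously into the bounded functions. As $\tau$ is arbitrary at every step,

$$(\text{A-5})\qquad \rho(f_{\rm e}+\tau f_{\rm o})\in\mathcal C\qquad\text{for all }\tau\in\mathbb R.$$

Taking $\tau=0$ gives $f_{\rm e}(0)>0$ and $c(f_{\rm e})>0$. In particular $W(0)>0$.

Suppose $W(x_0)=0$. Then $x_0\ne0$, so $f_{\rm o}(x_0)\ne0$, and some $f=f_{\rm e}+\tau f_{\rm o}$ satisfies $f(x_0)=f'(x_0)=0$. Let $g=\rho(f_{\rm e}/\lambda_{\rm e}+\tau f_{\rm o}/\lambda_{\rm o})$. By (A-5) it satisfies the hypotheses of Lemma A.1, and

$$k*g=f+c(f_{\rm e})/\lambda_{\rm e}.$$

Thus $x_0$ is a critical point at which $k*g$ is positive, so it is a global maximum. This gives $f\le0$ everywhere, which is impossible because $f$ is nonzero with mean zero. Hence $W$ never vanishes, and $W>0$ by continuity. $\square$

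The next proof places the empirical and population operators on a common function space, as in von Luxburg, Belkin and Bousquet (2008). We use a norm that controls derivatives.

PROOF OF THEOREM 3.2. Let $X$ be the space of bounded Lipschitz functions on $\mathbb R$, with $\|f\|=\|f\|_\infty+\|f'\|_\infty$. Define $\mathcal K_n$ and $T_n$ on $X$ by replacing $\rho(x)\,dx$ with $dF_n$.

The functions $y\mapsto k(x-y)f(y)$ and $y\mapsto k'(x-y)f(y)$ have total variation at most $C\|f\|$, uniformly in $x$. Integration by parts gives $\|\mathcal K_n-\mathcal K\|=O(\Delta)$. It also gives $|\int f\,d(F_n-F)|\le\Delta\|f'\|_\infty$. Consequently $\|T_n-T\|=O(\Delta)$.

The operator $T$ factors through the restriction $X\to L^2(\rho)$, and $T_n$ factors through $X\to L^2(F_n)$. Products $AB$ and $BA$ have the same nonzero spectrum, with multiplicities. So the nonzero eigenvalues of $T$ on $X$ are those on $L^2(\rho)$, and the nonzero eigenvalues of $T_n$ are those of $S/n$. All lie in $(0,1]$.

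Take a circle, symmetric about the real axis, that crosses it at $2$ and at a point strictly between the $\kappa_2$ of Lemma A.2 and $\min(\lambda_{\rm o},\lambda_{\rm e})$. For small $\Delta$, the Neumann series shows that the resolvents of $T_n$ and $T$ differ by $O(\Delta)$ on this circle. The same is true of their spectral projections $\Pi_n$ and $\Pi$. Thus $\Pi_n$ has rank two, which gives $\lambda_2>\lambda_3$. Also,

$$\Psi=\Pi_nf_{\rm e}+\mathrm i\,\Pi_nf_{\rm o}$$

is within $O(\Delta)$ of $f_{\rm e}+\mathrm if_{\rm o}$ in $X$. By Theorem 3.1 and compactness, for small $\Delta$ the function $\arg\Psi$ is defined on $I$ and stays a fixed distance from $\pm\pi$. Its derivative lies between two positive constants almost everywhere on $I$.

On the sample, the two components of $\Psi$ span the same plane as $f_1,f_2$. So the $y_i$ are the images of the $\Psi(x_i)$ under a nonsingular linear map. This proves the first statement.

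That map has bounded condition number, because the Gram matrix of the components in $L^2(F_n)$ tends to the identity and $\lambda_1/\lambda_2$ is bounded. In the setting of the second statement, the angular gap between the two extreme points is therefore bounded below. Every other angular gap is at most a constant times the largest spacing of the sample. That spacing tends to zero with $\Delta$, since $\rho>0$ inside $I$. $\square$

We turn to the grid. The idea is that $S$, although it has negative entries, acts on differences through a matrix whose minors of even order are nonnegative. Spectral consequences of sign conditions on minors of selected orders are studied by Kushel and Sharma (2013) and Alseidi, Margaliot and Garloff (2019).

For $f\in\mathbb R^n$ put $f(0)=f(n+1)=0$ and $(Df)_i=f(i+1)-f(i)$ for $0\le i\le n$. Let

$$\sigma(\omega)=\sum_{m\in\mathbb Z}k(mh)e^{\mathrm im\omega}.$$

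This function is nonnegative, analytic and nonconstant. Each factor in (F4) has nonincreasing modulus for $\omega\in[0,\pi]$, so $\sigma$ is strictly decreasing there. With $\hat f(\omega)=\sum_j f(j)e^{\mathrm ij\omega}$,

$$(\text{A-6})\qquad f^TKf=\frac1{2\pi}\int_{-\pi}^\pi\sigma|\hat f|^2 .$$

In particular, $\sigma(\pi)<\lambda_j<\sigma(0)$. We write $M^{[p]}$ for the matrix of $p\times p$ minors of $M$.

LEMMA A.3. *There is a diagonalizable matrix $M$ of order $n+1$, with eigenvalues $\sigma(0),\sigma(0),\lambda_1,\dots,\lambda_{n-1}$, such that $MDf=DSf$ for $f\perp\mathbf 1$. For every even $p\le n+1$, the matrix $M^{[p]}$ is nonnegative and has a power with all entries positive.*

PROOF. Let $E=[k((i-j)h)]$, with rows $i\in\mathbb Z$ and columns $0\le j\le n$. Call the indices $1,\dots,n-1$ *inner* and all other integers *outer*. Let $B$ have rows $0,\dots,n$ and columns indexed by $\mathbb Z$. Its column $i$ is the unit vector $\mathbf e_i$ if $i$ is inner, and $(1-i/n)\mathbf e_0+(i/n)\mathbf e_n$ if $i$ is outer. Put $M=BE$. All sums converge absolutely because $k$ decays exponentially.

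The matrix $B$ preserves the two moments $\sum v_i$ and $\sum iv_i$. Since $k$ is even, $E$ multiplies both by $\sigma(0)$. So $M$ preserves the space $V\subset\mathbb R^{n+1}$ on which these moments vanish, and it acts on $\mathbb R^{n+1}/V$ as multiplication by $\sigma(0)$.

Summation by parts shows that $D$ maps $\mathbf 1^\perp$ bijectively onto $V$. For $f\perp\mathbf 1$ and inner $i$,

$$(MDf)_i=(Kf)(i+1)-(Kf)(i)=(DSf)_i.$$

An element of $V$ is determined by its inner coordinates, so $MDf=DSf$. This identifies the eigenvalues. Since no $\lambda_j$ equals $\sigma(0)$, $M$ is diagonalizable.

Now consider a minor of $B$ of even order $p$. It vanishes unless its inner rows and inner columns have the same indices. If they do, there are three cases.

- There is no outer row. The minor is $1$.
- There is one outer row and one outer column. If they lie on the same side of the inner indices, the minor equals their entry of $B$, which is positive. If they lie on opposite sides, the entry is nonpositive and is multiplied by $(-1)^{p-1}=-1$.
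- There are two outer rows, and outer columns $a<b$. The number of inner indices is even, so moving past them causes no change of sign. The minor is $(b-a)/n$.

Thus $B^{[p]}\ge0$. Columns $0,\dots,n$ of $B$ form the identity, and $E$ is totally nonnegative. The Cauchy–Binet formula now gives $M^{[p]}\ge K_{n+1}^{[p]}\ge0$ entrywise, where $K_{n+1}$ is the kernel matrix on $n+1$ grid points. By (F2), a power of $K_{n+1}^{[p]}$ is positive. $\square$

LEMMA A.4. *Let $w_0,\dots,w_N$ span $\mathbb R^2$. Suppose that for every nonzero linear functional $\ell$, the sequence $\ell(w_i)$ satisfies $N^+\le N^-+1$. Then the numbers $w_i\wedge w_{i+1}$ are nonzero and have one sign.*

PROOF. Two adjacent zeros in a nonzero sequence force $N^+\ge N^-+2$. So does a zero between two entries of the same strict sign. The first fact shows that $w_i\wedge w_{i+1}\ne0$. The second, applied to $\ell(w)=w_i\wedge w$, shows that $w_{i-1}\wedge w_i$ and $w_i\wedge w_{i+1}$ have the same sign. $\square$

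PROOF OF THEOREM 3.3. By (F2) and reflection symmetry, $\phi_j$ is symmetric for even $j$ and skew for odd $j$. On skew vectors $S=K$, with eigenvalues $\kappa_1,\kappa_3,\dots$. Let $\lambda$ be the $r$th largest eigenvalue of $S$ on symmetric vectors of mean zero. Interlacing gives $\lambda\ge\kappa_{2r}$. The first statement will follow once we show that $\lambda<\kappa_{2r-1}$. We use the monotonicity of $\sigma$, as Trench (1993) did for uncentered Toeplitz matrices.

There is an $r$-dimensional space of symmetric $f\perp\mathbf 1$ on which $f^T(K-\lambda)f\ge0$. For such $f\ne0$, the partial sums $G(i)=\sum_{j\le i}f(j)$, $1\le i\le n-1$, form a nonzero skew vector, and $|\hat f|^2=4\sin^2(\omega/2)|\hat G|^2$. Write $\lambda=\sigma(\omega_0)$ with $0<\omega_0<\pi$. Then

$$(\sigma(\omega)-\lambda)\big(\sin^2(\omega_0/2)-\sin^2(\omega/2)\big)>0\qquad\text{for }|\omega|\le\pi,\ \omega\ne\pm\omega_0.$$

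Together with (A-6), this gives

$$4\sin^2(\omega_0/2)\int(\sigma-\lambda)|\hat G|^2>\int(\sigma-\lambda)|\hat f|^2\ge0.$$

So the kernel matrix on $n-1$ points has its $r$th skew eigenvalue greater than $\lambda$. By (F2), that eigenvalue has index $2r-1$ in the full list, and by Cauchy interlacing it is at most $\kappa_{2r-1}$. The first statement follows.

For even $p$, apply the Perron–Frobenius theorem to $M^{[p]}$ and its transpose. Its largest eigenvalue is the product of the $p$ largest eigenvalues of $M$. A corresponding eigenvector consists of the maximal minors of the first $p$ eigenvectors of $M$. These minors are therefore nonzero and of one sign, for both right and left eigenvectors.

By Lemma A.3, $Df_j$ is the $(j+2)$nd right eigenvector. Using (F3) with $p=2r+2$ gives

$$(\text{A-7})\qquad N^+(Df)\le2r+1\qquad\text{for }0\ne f\in\operatorname{span}(f_1,\dots,f_{2r}).$$

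The vectors $Df_{2r-1}$ and $Df_{2r}$ are orthogonal to the first $2r$ left eigenvectors. Using (F3) with $p=2r$ gives

$$(\text{A-8})\qquad N^-(Df)\ge2r\qquad\text{for }0\ne f\in\operatorname{span}(f_{2r-1},f_{2r}).$$

Suppose $f$ alternates weakly in sign at $m+1$ indices. These indices cut $[0,n+1]$ into $m+2$ intervals, over which the increments of $f$ alternate weakly. Each interval contains an entry of $Df$ with the corresponding weak sign. Hence $N^+(f)\le N^+(Df)-1$, and (A-7) gives $N^+(f)\le2r$.

By (A-7) and (A-8), Lemma A.4 applies to the edges of the path $0,z_1,\dots,z_n,0$. So all its turns are strict and in one direction. The total turning is the integral, over directions in $[0,\pi)$, of the number of sign changes of the projected edges. It therefore lies between $2r\pi$ and $(2r+1)\pi$. This proves the second statement.

Finally, a nonzero $f\in\operatorname{span}(f_1,f_2)$ has mean zero, so $1\le N^-(f)\le N^+(f)\le2$. By Lemma A.4, the polar angle of $y_i$ moves strictly in one direction, in steps smaller than $\pi$. Since $f_1$ is proportional to $\phi_1$, we have $N^-(f_1)=N^+(f_1)=1$. The path $y_1,\dots,y_n$ thus meets the vertical axis exactly once, and its angle changes by less than $2\pi$ in total. $\square$

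PROOF OF PROPOSITION 3.1. Here $\sigma(\omega)=\eta/(\eta^2\cos^2(\omega/2)+\sin^2(\omega/2))$. The inverse of $K$ is tridiagonal. With the boundary conventions $u_0=e^{-h}u_1$ and $u_{n+1}=e^{-h}u_n$,

$$(1-e^{-2h})(K^{-1}u)_i=(1+e^{-2h})u_i-e^{-h}(u_{i-1}+u_{i+1}).$$

Thus $\sin(\omega t_i)$ is an eigenvector of $K$, and of $S$, with eigenvalue $\sigma(\omega)$, provided it satisfies the boundary condition at $n+1$. The condition at $0$ then follows by symmetry. By the addition formulas, the condition is $\cot(n\omega/2)=-\eta/q$.

Next let $f(i)=\cos(\omega t_i)-\mu$, where $\mu=\sin(n\omega/2)/(n\sin(\omega/2))$ is the mean of the cosine. Put $u_i=\sigma(\omega)\cos(\omega t_i)-\sigma(0)\mu$. If $u_{n+1}=e^{-h}u_n$, then $Kf=u$ and $Sf=\sigma(\omega)f$. This boundary condition reads

$$\cos\frac{n\omega}2\cos\frac\omega2-\frac1\eta\sin\frac{n\omega}2\sin\frac\omega2=\mu\Big(\cos^2\frac\omega2+\frac1{\eta^2}\sin^2\frac\omega2\Big).$$

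Dividing by $\sin(n\omega/2)\cos(\omega/2)$ gives the stated equation.

On $(j\pi/n,(j+1)\pi/n)$, the cotangent runs from $0$ to $-\infty$ for odd $j$ and from $+\infty$ to $0$ for even $j$. The intermediate value theorem gives a root in each of these $n-1$ intervals. Distinct roots give distinct eigenvalues, so the roots are unique and exhaust the spectrum in decreasing order.

Finally, let $h=1/n$ and $a=n\omega\in[j\pi,(j+1)\pi]$. The right side of the equation is within $O(n^{-2})$ of $-1/a$ for odd $j$ and of $3a+2/a$ for even $j$. These limits give the equations in (1.1). Both increase on the relevant interval, while $\cot(a/2)$ has derivative at most $-\frac12$. Hence $n\omega_j=a_j+O(n^{-2})$. Substituting into $\sigma$ completes the proof. $\square$
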